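# A Complexity Dichotomy for the Maximum H-Eigenvalue on Classes of Even-Order Symmetric Tensors Closed under Sums and Relabelling

Claude

*Autonomous unpublished manuscript*

**Abstract** The maximum H-eigenvalue of an essentially nonnegative symmetric tensor of even order can be found by sum of squares programming, whereas the problem is NP-hard for general tensors. In this paper, we locate the boundary between these two situations. Fix an even order and any set of forms of that degree with rational coefficients, and consider all nonnegative combinations of relabelled copies of these forms. If the set lies in one of four explicit classes, the maximum H-eigenvalue can be computed to any accuracy in polynomial time. In every other case it is NP-hard to approximate within some constant, even for tensors with bounded entries and boundedly many terms per variable. We also show, with no complexity assumption, that in all these other cases the sum of squares hierarchy needs order linear in the dimension. A corresponding dichotomy on the nonnegative orthant follows for tensors of every order.

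**Keywords** Symmetric tensors · Maximum eigenvalue · Sum of squares of polynomials · Hidden convexity · Complexity dichotomy

## 1 Introduction

This article asks which structures make the maximum eigenvalue of a symmetric tensor computable. A symmetric tensor $\mathcal A$ of even order $m$ is identified with the form $f(x)=\mathcal Ax^m$. Its maximum H-eigenvalue, in the sense of Qi [1] and Lim [2], is the maximum of $f$ on the unit sphere of the $m$-norm. Its sign decides whether $-f$ is nonnegative, so the general problem is NP-hard for $m\ge4$; see Hillar and Lim [3].

Much work has therefore gone into structured tensors. Hu, Li, Qi and Song [4], using a theorem of Fidalgo and Kovacec [5], proved that one sum of squares (SOS) program gives the maximum eigenvalue of every essentially nonnegative tensor, that is, every tensor with nonnegative off-diagonal entries. A hidden convexity property of these tensors was exploited in [6], and related principles for Dirichlet energies are studied by Brasco and Franzina [7]. Friedland and Gaubert [8] proved polynomial bit complexity for nonnegative tensors. Chen, Chen, Li and Qi [9] asked what can be computed when negative off-diagonal entries are allowed. They extended [4] to W-tensors, whose blocks are glued in a tree-like pattern. These results give sufficient conditions, and they do not say how far one can go.

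In this paper, we give a necessary and sufficient condition, assuming $\mathrm P\ne\mathrm{NP}$, for all classes that are closed under nonnegative combinations and relabelling of the variables. Such a class is generated by a set $\Gamma$ of forms, which we take to have rational coefficients. The maximum eigenvalue is computable in polynomial time if one of the following holds for all $f\in\Gamma$ simultaneously:

1. $f$ is everywhere at most its diagonal part;
2. $f\le0$ and $f(1,\dots,1)=0$;
3. $f(x)\le f(|x|)$, and on the nonnegative orthant $f$ is concave in the variables $x_i^m$;
4. $m/2$ is odd and $f$ is a quadratic form in the variables $x_i^{m/2}$.

Otherwise it is NP-hard to approximate within some constant (Theorem 5.1), and the SOS hierarchy fails up to linear order (Theorem 5.2). In the first two cases a maximizer is known in advance. Thus the Perron–Frobenius mechanism and the matrix eigenvalue problem are the only nontrivial sources of tractability for such classes. We also characterize the classes containing all diagonal tensors on which the program of [4] is exact.

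The positive half of the classification uses known ideas, and our contribution is the converse. Its models are Schaefer's theorem [10] and the classification of finite-valued constraint satisfaction by Thapper and Živný [11]. Related classifications concern piecewise linear costs [12], local Hamiltonians [13] and product states [14]. We borrow the notion of expressibility from valued constraint satisfaction [15], and the use of expanders from [16]. Those classifications do not cover the eigenvalue problem, whose variables are real and are tied together by a single normalization. The main new step shows that any failure of the conditions above lets one simulate a Boolean variable.

The paper is arranged as follows. Section 2 fixes notation and records the facts that we use. Section 3 treats the four tractable classes. Section 4 constructs the Boolean variable. Section 5 proves the dichotomy theorems and gives consequences and examples. Section 6 lists some remaining questions.

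## 2 Preliminaries

Throughout, $m\ge2$ is a fixed even integer, and a *form* is a real homogeneous polynomial of degree $m$. Absolute values of vectors and the powers $x^{[r]}$ are taken coordinatewise. We write
$$N(x):=\sum_i x_i^m,\qquad \operatorname{diag}f:=\sum_i f(e_i)x_i^m .$$
The maximum H-eigenvalue of the tensor associated with $f$ is [4, Lemma 2.1]
$$\lambda_1(f)=\max\{f(x):N(x)=1\}.$$

**Definition 2.1** Let $\Gamma$ be a nonempty set of forms, each with its own number of variables. We denote by $\langle\Gamma\rangle$ the set of all forms on $\mathbb R^n$, $n\ge1$, of the shape
$$F(x)=\sum_c w_cf_c(x_c),\qquad w_c\ge0,\quad f_c\in\Gamma, \tag{1}$$
where the sum is finite and each $x_c$ is a list of distinct coordinates of $x$.

For example, the essentially nonnegative tensors are generated by the monomials together with $-x_1^m$.

The program of [4] is
$$(P_0)\qquad \inf_{r,\mu\in\mathbb R}\{r: r-F+\mu(N-1)\text{ is SOS}\}.$$
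A pair $(r,\mu)$ is feasible exactly when $r\ge\mu$ and $\mu N-F$ is SOS. We shall also use a stronger relaxation. Let $\mathcal K_k$ be the convex cone generated by the squares of polynomials of degree at most $k$ and by all nonnegative polynomials that involve at most $k$ variables. Put
$$\rho_k(F):=\inf\{r: r-F\text{ agrees on }\{N=1\}\text{ with a member of }\mathcal K_k\}.$$
Then $\lambda_1(F)\le\rho_k(F)$. For $k\ge m/2$, the number $\rho_k(F)$ is at most the value of $(P_0)$, and at most the value of Lasserre's relaxation [17] of order $k$.

A *formula* is a conjunction of $M$ clauses, each with three literals. Let $\operatorname{viol}(\xi)$ be the number of clauses falsified by an assignment $\xi$. The formula is *far* if $\operatorname{viol}(\xi)\ge M/10$ for every $\xi$. We use three known facts.

**(F1)** (Håstad [18]) It is NP-hard to distinguish satisfiable formulas from far formulas.

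**(F2)** (Grigoriev [19], Schoenebeck [20]) There is $\delta_0>0$ with the following property. For every large $\nu$, there is a far formula with $\nu$ variables and $\Theta(\nu)$ clauses, together with a linear functional $\tilde{\mathbb E}$ on the functions on $\{0,1\}^\nu$ of degree at most $2\delta_0\nu$, such that $\tilde{\mathbb E}1=1$, $\tilde{\mathbb E}\operatorname{viol}=0$, and $\tilde{\mathbb E}q^2\ge0$ whenever $\deg q\le\delta_0\nu$.

**(F3)** (Expanders; see [16]) There is a constant $\Delta$ such that, for every $D$, one can construct in polynomial time a multigraph on $D$ vertices with degrees at most $\Delta$ in which at least $|S|$ edges leave each set $S$ of at most $D/2$ vertices.

Integration over level sets shows that, for the graphs in (F3) and real numbers $t_v$ with median $\bar t$,
$$\sum_{\text{edges }vw}|t_v-t_w|\ge\sum_v|t_v-\bar t|. \tag{2}$$

The next lemma is a version of the familiar principle that unique minimizers under linear perturbations force convexity.

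**Lemma 2.1** *Let $\Phi:\mathbb R^k_+\to\mathbb R$ be continuous with $\Phi(0)=0$. Let $\Omega\subseteq\mathbb R^k$ be nonempty, open and bounded below in each coordinate. Suppose that $\Phi(y)+d^Ty$ is unbounded below for $d\notin\Omega$, and that for $d\in\Omega$ it is coercive and has a unique minimizer $y(d)$. Then every positive vector equals $y(d)$ for some $d\in\Omega$, and $\Phi$ is convex.*

*Proof* Fix $y^0>0$ and put $L(d):=\inf_y\{\Phi(y)+d^T(y-y^0)\}$. This function is upper semicontinuous and is finite exactly on $\Omega$. Since $L(d)\le-d^Ty^0$, its superlevel sets are compact. So it has a maximizer $d^*\in\Omega$.

As $d^*-\varepsilon(1,\dots,1)\in\Omega$ for small $\varepsilon>0$, the points $y(d)$ stay bounded for $d$ near $d^*$. By uniqueness, $y(d)\to y(d^*)$ as $d\to d^*$. For any $e\in\mathbb R^k$ and small $t>0$,
$$0\ge L(d^*+te)-L(d^*)\ge t\,e^T\big(y(d^*+te)-y^0\big).$$
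Dividing by $t$ and letting $t\to0$ gives $y(d^*)=y^0$. Thus $\Phi$ has a supporting affine function at every positive point, and convexity follows by continuity. □

## 3 Four Tractable Classes

In this section, we define the four classes and show how their maximum eigenvalues are computed and certified.

**Definition 3.1** A form $f$ belongs to

- $\mathcal D$ if $f\le\operatorname{diag}f$ everywhere;
- $\mathcal C$ if $f\le0$ everywhere and $f(1,\dots,1)=0$;
- $\mathcal P$ if $f(x)\le f(|x|)$ for all $x$, and $y\mapsto f(y^{[1/m]})$ is concave on the nonnegative orthant;
- $\mathcal Q$ if $m/2$ is odd and $f$ is a quadratic form in $x^{[m/2]}$.

We call $\Gamma$ *tame* if it is contained in one of these four classes, and *wild* otherwise.

If $\Gamma$ lies in one of the classes, then so does $\langle\Gamma\rangle$. Weighted geometric means are concave, so $\mathcal P$ contains all essentially nonnegative forms.

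**Proposition 3.1** *On each of the four classes, $\lambda_1(F)$ can be computed within $\varepsilon$, for rational $F$, in time polynomial in the dimension, the bit size of the coefficients and $\log(1/\varepsilon)$.*

*Proof* On $\mathcal D$ we have $\lambda_1(F)=\max_iF(e_i)$, and on $\mathcal C$ we have $\lambda_1(F)=0$. On $\mathcal Q$, the bijection $x\mapsto x^{[m/2]}$ turns the problem into a symmetric matrix eigenvalue problem.

On $\mathcal P$, the number $\lambda_1(F)$ is the maximum of the concave function $\Phi(y)=F(y^{[1/m]})$ on the standard simplex. Let $C$ be one plus the sum of the absolute values of the coefficients of $F$. Then $|\Phi|\le C$ and $|\Phi(y)-\Phi(y')|\le mC\|y-y'\|_\infty^{1/m}$. Parametrize the simplex by all but one of its coordinates. The set $\{(y,t):-C-1\le t\le\Phi(y)\}$ is then a convex body with known inner and outer balls and a polynomial-time weak membership test. Linear functions can be weakly optimized over such bodies in polynomial time [21, Sect. 4.3]. □

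The following decomposition is analogous to the one for W-tensors in [9, Theorem 3.1].

**Proposition 3.2** *Let $F$ be as in (1), with all $w_c>0$, and let $\lambda=\lambda_1(F)$. If $\Gamma\subseteq\mathcal Q$, then $\lambda N-F$ is SOS. If $\Gamma$ lies in $\mathcal D$, $\mathcal C$ or $\mathcal P$, then there are diagonal forms $D_0\ge0$ and $D_c\ge f_c$ such that*
$$\lambda N-F=D_0+\sum_cw_c(D_c-f_c)(x_c).$$

*Proof* For $\mathcal Q$, the form $\lambda N-F$ is a positive semidefinite quadratic form in $x^{[m/2]}$. For $\mathcal D$ take $D_c=\operatorname{diag}f_c$, and for $\mathcal C$ take $D_c=0$.

For $\mathcal P$, let $G_c(y)=-w_cf_c(y_c^{[1/m]})$ for $y_c\ge0$, and $G_0(y)=\lambda\sum_iy_i$ for $y\ge0$, with value $+\infty$ elsewhere. These functions are convex, their domains have a common interior point, and their sum is minimized at $0$. By the subdifferential sum rule [22, Theorem 23.8], there are linear functions $\ell_0\le G_0$ and $\ell_c\le G_c$ with sum zero. Each $\ell_c$ depends only on $y_c$. Take $D_c=-\ell_c(x^{[m]})/w_c$ and $D_0=\lambda N-\ell_0(x^{[m]})$. □

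**Remark 3.1** For $m\ge4$, no nonempty class among the four can be omitted. The forms
$$-x_1^2x_2^{m-2},\qquad -(x_1-x_2)^2x_2^{m-2},\qquad x_1^{m-1}x_2$$
lie only in $\mathcal D$, only in $\mathcal C$ and only in $\mathcal P$, respectively. If $m/2$ is odd, then $-(x_1x_2)^{m/2}$ lies only in $\mathcal Q$.

## 4 Simulating a Boolean Variable

In this section, we allow arbitrary diagonal terms and show that a set $\Gamma$ contained in none of $\mathcal D,\mathcal P,\mathcal Q$ can simulate Boolean variables. The diagonal terms will be removed in Sect. 5. It is convenient to minimize rather than maximize.

**Definition 4.1** A *cost* is a form $H=-F+\sum_id_ix_i^m$ with $F\in\langle\Gamma\rangle$ and $d_i\in\mathbb R$. It is *rational* if the $d_i$ and the weights in (1) are rational. A *gadget* is a cost $H(x,z)$ with $H(0,z)>0$ for all $z\ne0$, where the list $z$ may be empty. Its *value* is $H_*(x):=\min_zH(x,z)$. A function $\varphi:\mathbb R^k\to(-\infty,+\infty]$ is *expressible* if it is the pointwise limit of a nondecreasing sequence of values of gadgets.

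By compactness, a gadget satisfies $H(x,z)\ge cN(z)-CN(x)$ for some $c,C>0$. Hence $H_*$ is well defined and continuous. Expressible functions are therefore lower semicontinuous. They vanish at $0$ and are *homogeneous*, meaning that $\varphi(tx)=t^m\varphi(x)$ for all real $t\neq0$.

**Lemma 4.1** *Let $\varphi$ be expressible. Let $\ell$ be real-valued, homogeneous and upper semicontinuous, with $\ell<\varphi$ away from $0$. Then there are a rational gadget $H$ and $\eta>0$ such that*
$$H(x,z)\ge\ell(x)+\eta N(x,z),\qquad H_*\le\varphi-\eta N .$$

*Proof* Let $(H_j)_*\uparrow\varphi$. The open sets $\{(H_j)_*>\ell\}$ increase and cover the unit sphere, so one of them contains it. For this $j$, the lower semicontinuous function $H_j(x,z)-\ell(x)$ is positive away from the origin. Hence it is at least $3\eta N(x,z)$ for some $\eta>0$. Choose a rational cost $H$ with $H_j-2\eta N\le H\le H_j-\eta N$. □

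**Lemma 4.2** *Expressibility is preserved by the following operations:*

*(a) sums, positive multiples, relabelling and the addition of unused variables;*

*(b) nondecreasing limits;*

*(c) limits of real-valued functions that are uniform on the unit sphere;*

*(d) passing from $\varphi(x,v)$ to $\min_v\varphi(x,v)$, provided that $\varphi(0,v)>0$ for all $v\ne0$.*

*Proof* (a) Give different gadgets disjoint lists $z$.

(b) Let $\varphi_i\uparrow\varphi$, and let $g_{ij}\uparrow\varphi_i$ be values of gadgets. Lemma 4.1 yields, inductively, values $g_j$ such that, away from $0$,
$$\max\{g_{j-1},\,g_{1j}-N/j,\dots,g_{jj}-N/j\}<g_j<\varphi_j,$$
where $g_{j-1}$ is omitted for $j=1$. Then $g_j\uparrow\varphi$.

(c) Pass to a subsequence with $|\varphi_j-\varphi|\le4^{-j}N$, and apply (b) to $\varphi_j-2\cdot4^{-j}N$.

(d) Let $g_j\uparrow\varphi$ be values of gadgets. By compactness, for large $j$ we have $g_j(0,v)>0$ for all $v\ne0$. For such $j$, the function $\min_vg_j(x,v)$ is again the value of a gadget. Fix $x$ and suppose that these minima increase to a finite number $c$. The sets $\{v:g_j(x,v)\le c\}$ are nonempty, compact and nested. A common point satisfies $\varphi(x,v)\le c$, which proves the claim. □

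Call a cone $R$ *definable* if its indicator $\iota_R$, equal to $0$ on $R$ and $+\infty$ elsewhere, is expressible. Intersections of definable cones are definable. If an expressible $\varphi$ is nonnegative on a definable $R$, then its zero set in $R$ is definable, as one sees from the sequence $j(\varphi+\iota_R)$.

A nonempty compact set $Z\subset\mathbb R$ is a *ratio set* if the cone $\{(u,v):v\in Zu\}$ is definable. We use the following consequence of Lemma 4.2(d) repeatedly.

> If $R\ne\{0\}$ is definable and $x_0\ne0$ at every nonzero point of $R$, then the values of $x_1/x_0$ on $R$ form a ratio set.

In particular, products of ratio sets are ratio sets, and so is $Z^{-1}$ when $0\notin Z$.

We call $\Gamma$ *even* if all its forms are even in each variable. In that case all expressible functions are even in each variable. Put $E=\{1,-1\}$ if $\Gamma$ is even, and $E=\{1\}$ otherwise.

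**Lemma 4.3** (Scaling and Identification of Variables) *Suppose that $\Gamma\not\subseteq\mathcal D$.*

*(a) There is a real-valued expressible $\psi(u,v)\ge0$ whose zero set is $\{v\in Zu\}$, where $\emptyset\ne Z\subseteq\{t,-t\}$ for some $t>0$.*

*(b) $E$ is a ratio set.*

*(c) If $h$ is an expressible form in $k$ variables, then $h(t_1x_{\pi(1)},\dots,t_kx_{\pi(k)})$ is expressible for all $t_i>0$ and all index maps $\pi$, injective or not.*

*Proof* Take $f\in\Gamma\setminus\mathcal D$. The cost $g=\operatorname{diag}f-f$ vanishes at each $e_i$ and takes a negative value. Put
$$\lambda(d):=\min_{N(x)=1}\Big\{g(x)+\sum_id_ix_i^m\Big\}.$$
On a neighbourhood $U$ of $0$ we have $\lambda(d)<\min_id_i$, so every minimizer has at least two nonzero coordinates. The function $\lambda$ is concave, and $x^{[m]}$ is a supergradient for each minimizer $x$. Hence, for almost every $d\in U$, all minimizers have the same vector $|x|$.

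Fix such a $d$, and indices $i\ne j$ in the support of $|x|$. Minimizing the nonnegative cost $g+\sum_l(d_l-\lambda(d))x_l^m$ over all variables except $x_i,x_j$ proves (a), with $t=|x_j/x_i|$.

Let $T$ be the set of $t>0$ for which some ratio set is contained in $\{t,-t\}$. It is a multiplicative group, and it contains all the ratios $|x_j/x_i|$ just found. Suppose that $T$ were countable. Then only countably many minimizers $x$ would occur. The Lagrange conditions
$$d_i+\frac{\partial_ig(x)}{mx_i^{m-1}}=\lambda(d)\qquad(x_i\ne0)$$
show that each such $x$ confines $d$ to a hyperplane. Countably many hyperplanes cannot cover almost all of $U$. So $T$ is uncountable, and hence dense in $(0,\infty)$.

We claim that $tE$ is a ratio set for all $t$ in a dense subgroup of $(0,\infty)$. If $\Gamma$ is even, then ratio sets are symmetric, and $T$ will do. Suppose that $\Gamma$ is not even. If no set $\{t,-t\}$ with $t>0$ is a ratio set, then $\{t^2\}$ is a ratio set for each $t\in T$, and the claim holds.

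Otherwise, taking products shows that $\{t,-t\}$ is a ratio set for every $t\in T$. Take $f\in\Gamma$ that is not even in, say, its first variable. By density, there is a vector $c$ with coordinates in $T$ such that
$$f(z_1,z_2,\dots,z_k)\ne f(-z_1,z_2,\dots,z_k)\quad\text{whenever }|z|=c .$$
For $t\in T$, consider the cost $-f(z_1,z_2,\dots,z_k)-f(v,z_2,\dots,z_k)$ on the definable cone
$$|z_i|=(c_i/c_1)|z_1|\quad(2\le i\le k),\qquad |v|=t|z_1| .$$
With $z_1=c_1$, only finitely many choices of signs remain. For $t=1$, a minimizer must minimize both terms, so $v=z_1$. By continuity, all minimizers have $v=tz_1$ when $t$ is near $1$. Subtracting a multiple of $z_1^m$ and taking the zero set shows that $\{t\}$ is a ratio set for all $t\in T$ near $1$. These numbers generate a dense subgroup, and the claim is proved.

The claim contains (b). For $t_i$ in the dense subgroup, (c) follows by minimizing $h(z)$ subject to $z_i\in t_iEx_{\pi(i)}$. The general case follows from Lemma 4.2(c). □

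**Definition 4.2** A *switch* is a pair of disjoint nonempty finite sets $Z_0,Z_1\subset\mathbb R$ for which the following homogeneous function $\chi(x_0,u,v)$ is expressible. It is $+\infty$ unless $u,v\in(Z_0\cup Z_1)x_0$. For $u\in Z_i$ and $v\in Z_j$,
$$\chi(1,u,v)=1\ \text{ if }i=j,\qquad \chi(1,u,v)=0\ \text{ if }i\ne j .$$
We call $i$ the *state* of $u\in Z_i$.

**Lemma 4.4** *Suppose that $-u^bv^a$ is expressible, where $a,b\ge1$ and $a+b=m$. If some finite ratio set $Z$ contains two numbers with different absolute values, then a switch exists.*

*Proof* The points $(s^m,-s^b)$, $s\in Z$, have at least two different abscissae. No three distinct ones are collinear, because $w\mapsto|w|^{m/b}$ is strictly convex. Take a nonvertical lower edge of their convex hull. It gives $d,d'$ such that $-s^b+ds^m+d'\ge0$ on $Z$, with equality exactly when $s^b\in\{\omega_0,\omega_1\}$, where $|\omega_0|\ne|\omega_1|$. The set $Z'\subseteq Z$ on which equality holds is a ratio set.

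For small $\varepsilon>0$, consider the expressible form
$$\frac am z^m-(x_0^b+\varepsilon u^b)z^a$$
on the cone $u\in Z'x_0$. For $x_0=1$ and $u^b=\omega_j$, its minimizers in $z$ are exactly the elements of
$$W_j:=\{z:z^b=1+\varepsilon\omega_j\}.$$
Since $u^m$ differs in the two cases, adding a combination of $x_0^m$ and $u^m$ makes both minimum values zero. Therefore $W=W_0\cup W_1$ is a ratio set.

Let $\alpha_j$ be the common absolute value of the elements of $W_j$. The ratio $\alpha_1/\alpha_0$ differs from $1$ and tends to $1$ as $\varepsilon\to0$. So a second, sufficiently small, value of $\varepsilon$ gives a ratio set $W'=W_0'\cup W_1'$ for which the four products $\alpha_i\alpha_j'$ are distinct.

Now consider the definable cone
$$u\in Wx_0,\qquad w\in W'x_0,\qquad z\in W'u,\qquad z\in Ww .$$
For $x_0=1$ and any $u\in W$, $w\in W'$, the choice $z=uw$ is feasible. Since the four products are distinct, every feasible $z$ has $|z|=|uw|$. Minimizing $\pm z^m$ therefore expresses the two functions whose values at $x_0=1$ are $\pm u^mw^m$ on $W\times W'$.

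The functions $1,u^m,w^m,u^mw^m$ span all functions of the states of $u$ and $w$, so all such functions are expressible. Finally, for $u,v\in W$,
$$\chi(1,u,v)=\min_{w\in W'}\big([u,w\text{ have different states}]+[w,v\text{ have the same state}]\big),$$
where a bracket is $1$ if its statement is true and $0$ otherwise. Thus $(W_0,W_1)$ is a switch. □

We now come to the central step.

**Proposition 4.1** (Existence of a Switch) *If $\Gamma$ is contained in none of $\mathcal D,\mathcal P,\mathcal Q$, then a switch exists.*

*Proof* Suppose that $\Gamma\not\subseteq\mathcal D$ and that no switch exists. We show that $\Gamma\subseteq\mathcal Q$ or $\Gamma\subseteq\mathcal P$. Below, $a,b$ are positive integers with $a+b=m$.

*Step 1: $u^bv^a$ is not expressible when $a$ is even.* Suppose that it is. Then the cone $uv=0$ is definable. Take $\psi$, $Z$ and $t$ from Lemma 4.3(a). On $uv=0$, the function
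$$\psi(x_0,u)+\psi(x_0,v)-\psi(1,0)x_0^m$$
equals $\psi(x_0,u)$ or $\psi(x_0,v)$. Its zeros are the multiples of $(1,s,0)$ and $(1,0,s)$, $s\in Z$. Hence $\{0\}\cup Z$ is a ratio set. The form $x_0^m+(2u^bv^a-u^m-v^m)/t^m$ now shows that $(\{0\},Z)$ is a switch, a contradiction.

*Step 2: some $-u^bv^a$ is expressible.* Some $f\in\Gamma$ is not diagonal. After relabelling, the binary form $-f(u,t_2v,\dots,t_kv)$ is not diagonal for generic $t_i>0$, and it is expressible by Lemma 4.3(c).

Let $p\ne0$ be any expressible binary form with $\operatorname{diag}p=0$, and let $cs^a$ be the leading term of $p(1,s)$. Then
$$cu^bv^a=\lim_{t\to\infty}t^{-a}p(u,tv) \tag{3}$$
is expressible. If $c<0$, we are done. If $c>0$, then $a$ is odd by Step 1. The nonnegative form $\frac bmu^m+\frac amv^m+u^bv^a$ then has zero set $v=-u$. So $\{-1\}$ is a ratio set, and $-u^bv^a$ is expressible too.

We fix such a pair $a,b$. Lemma 4.4 now shows that
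$$\text{all elements of a finite ratio set have the same absolute value.} \tag{4}$$

*Step 3: if $f(x)>f(|x|)$ for some $f\in\Gamma$ and some $x$, then $\Gamma\subseteq\mathcal Q$.* We may assume that $x$ has no zero coordinate. In $-f$, substitute $|x_i|u$ for the positive coordinates and $|x_i|v$ for the negative ones, and remove the diagonal part. This gives an expressible binary form $p$ with $\operatorname{diag}p=0$ and
$$p(1,-1)<p(1,1).$$

If $a$ were even, the zero set of $\frac bmu^m+\frac amv^m-u^bv^a$ would make $\{1,-1\}$ a ratio set. The form
$$\frac{p(u,v)-p(1,-1)x_0^m}{p(1,1)-p(1,-1)}$$
would then make $(\{1\},\{-1\})$ a switch. So $a$ and $b$ are odd.

By (3) and Step 1, the polynomial $p(1,s)$ is unbounded below, and its degree is less than $m$. For $d>0$, the minimizers of $p(1,s)+ds^m$ form a finite ratio set, so by (4) they have the same absolute value. Apply Lemma 2.1 with $\Omega=(0,\infty)$ to
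$$\Phi(y)=\min\{p(1,y^{1/m}),\,p(1,-y^{1/m})\}.$$
For some $d$ the common absolute value is $1$, and then $s=-1$ is the only minimizer. Thus $\{-1\}$ is a ratio set, and all of $\pm u^bv^a$ and $\pm u^av^b$ are expressible.

Suppose that $a\ne b$, say $a<b$, and consider
$$q_c(s)=s^m+s^b-cs^a,\qquad c\ge0 .$$
At $c=0$, the minimum of $q_c$ over $s\le0$ is smaller than its minimum over $s\ge0$. For large $c$, the opposite holds. So the two minima agree for some $c>0$. Their common value is negative because $a<b$. If $s$ and $-s$ were both minimizers, then $q_c(s)+q_c(-s)=2s^m$ would be negative. Hence the minimizers form a finite ratio set that violates (4). We conclude that $a=b=m/2$, and that this number is odd.

Use the coordinates $w_i=x_i^{m/2}$. Every quadratic form in $w$ is expressible. Hence every linear subspace is definable, and by Lemma 4.2(d) expressibility is preserved by linear substitutions in $w$.

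Suppose that some member of $\Gamma$ is not quadratic in $w$. A continuous function satisfying the parallelogram law is a quadratic form, so the law fails on some plane. We obtain a continuous expressible function $\varphi(w_1,w_2)$ that satisfies $\varphi(tw)=t^2\varphi(w)$ and is not quadratic.

Among the quadratic forms $Q\le\varphi$, choose one of largest trace. It exists by compactness. Let $Y$ be the zero set of $\varphi-Q$. If $Y$ were contained in a line, say $w_2=0$ after a rotation, then $Q+\varepsilon(2w_2^2-w_1^2)\le\varphi$ for small $\varepsilon>0$, contradicting maximality. So the definable cone $Y$ contains at least two lines. It is not the whole plane, since $\varphi\ne Q$.

After a linear substitution, $Y$ meets $w_1=0$ only at the origin, and the least and greatest values of $w_2/w_1$ on $Y$ are $0$ and $1$. The quadratic form $w_2(w_1-w_2)$ is nonnegative on $Y$, and its zero set in $Y$ gives the ratio set $\{0,1\}$. This contradicts (4). Thus $\Gamma\subseteq\mathcal Q$.

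*Step 4: if $f(x)\le f(|x|)$ for all $f\in\Gamma$ and all $x$, then $\Gamma\subseteq\mathcal P$.* Suppose that $f(y^{[1/m]})$ is not concave for some $f\in\Gamma$. For small $\kappa>0$, the function
$$\Phi(y)=-f(y^{[1/m]})-\kappa\sum_{i=1}^ky_i^{a/m}$$
is not convex. Put
$$\Omega=\{d:d^Ty>f(y^{[1/m]})\text{ for all }y\ge0,\ y\ne0\}.$$
This set is nonempty and open, and its elements satisfy $d_i>f(e_i)$. By homogeneity, $\Phi(y)+d^Ty$ is coercive for $d\in\Omega$ and unbounded below for $d\notin\Omega$.

By Lemma 2.1, for some $d\in\Omega$ the compact set $Y$ of minimizers has more than one point. After relabelling, the least and greatest values of $y_1$ on $Y$ are $\alpha<\beta$. Let $\mu$ be the minimum value, and define
$$H(x_0,x)=-f(x)+\sum_id_ix_i^m-\kappa\sum_ix_0^bx_i^a-\mu x_0^m .$$
We have $H(1,x)\ge H(1,|x|)\ge0$, and $H(0,x)>0$ for $x\ne0$. Let $R$ be the zero set of $H$. It contains $(1,y^{[1/m]})$ for every $y\in Y$. Conversely, $(1,x)\in R$ implies that $x^{[m]}\in Y$ and $x_1^a=|x_1|^a$.

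For $j\ge1/\kappa$, the form $jH+x_0^bx_1^a$ is expressible, because the added monomial is absorbed by the term $-j\kappa x_0^bx_1^a$ of $jH$. Letting $j\to\infty$ shows that $\iota_R+x_0^bx_1^a$ is expressible.

Let $cy+c'$ be the chord of the strictly concave function $y^{a/m}$ over $[\alpha,\beta]$. Then $x_0^bx_1^a-cx_1^m-c'x_0^m$ is nonnegative on $R$. At $x_0=1$ it vanishes exactly when $x_1^m\in\{\alpha,\beta\}$. Its zero set in $R$ thus gives a finite ratio set with two different absolute values, contradicting (4). This completes the proof. □

## 5 The Dichotomy Theorems

In this section, we turn a switch into hard eigenvalue problems. We first show that diagonal terms can be simulated. This is where the class $\mathcal C$ enters.

**Lemma 5.1** *Suppose that $\Gamma$ is contained in neither $\mathcal D$ nor $\mathcal C$. There is $\theta\in\{1,-1\}$ with the following property. For all $d\in(-1,1)$ and $\varepsilon>0$, there is a gadget*
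$$J(x,z)=\theta N(x,z)-F(x,z),$$
*where $x$ is a single variable and $F\in\langle\Gamma\rangle$ has rational weights, such that $d-\varepsilon<J_*(1)\le d$.*

*Proof* Suppose first that $\mu:=\lambda_1(f)>0$ for some $f\in\Gamma$. After relabelling, $f/N$ is maximized at a point $(1,z^*)$. For $0\le w<1/\mu$, the form $N-wf$ is positive definite, and
$$c(w):=\min_z(N-wf)(1,z)$$
is continuous in $w$. We have $c(0)=1$ and $0<c(w)\le(1-w\mu)N(1,z^*)$, so $c$ takes every value in $(0,1]$. The gadget $N(x,z,z')-wf(x,z)-wf(x,z')$ has value $2c(w)-1$ at $x=1$. This proves the lemma with $\theta=1$.

Now suppose that all members of $\Gamma$ are nonpositive. Since $\Gamma\not\subseteq\mathcal D$, some $f_1\in\Gamma$ has $f_1(e_1)<0$, after relabelling. Since $\Gamma\not\subseteq\mathcal C$, some $f_2\in\Gamma$ has $f_2(1,\dots,1)<0$. Choose $\delta\in(0,1)$ such that

- $f_1(x)<0$ whenever $x_1=1$ and all other $|x_i|\le\delta$;
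- $f_2(x)<0$ whenever all $x_i\in[1,1+\delta]$.

Let $G(z)$ be the sum of $-f_1$ and $-f_2$ over all lists of distinct coordinates of $z\in\mathbb R^n$. We claim that $G$ is positive definite for large $n$. Normalize $z\ne0$ so that a coordinate of largest absolute value equals $1$. If enough coordinates have absolute value at most $\delta$, then a copy of $-f_1$ is positive. Otherwise, all but boundedly many coordinates lie in a fixed finite union of intervals $\pm[t,(1+\delta)t]$ with $t>0$. By the pigeonhole principle, a copy of $-f_2$ is then positive.

With $k$ the number of variables of $f_1$, put
$$J=-N(x,z)-wf_1(x,z_1,\dots,z_{k-1})+KG(z).$$
This is a gadget for large $K$, and $J_*(1)$ increases to $-1-wf_1(e_1)$ as $K\to\infty$. Suitable rational $w$ and $K$ prove the lemma with $\theta=-1$. □

For functions $A,A'$ on $\{0,1\}^\nu$, write $A\preceq A'$ if $A'-A$ is a sum of nonnegative functions that each depend on at most three variables.

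**Proposition 5.1** (The Reduction) *Let $\Gamma$ be wild. There are $\theta\in\{1,-1\}$ and $\gamma>0$ such that, from a formula with $M$ clauses, one can construct in polynomial time a form $F\in\langle\Gamma\rangle$ in $\Theta(M)$ variables, given as a sum (1), with the following properties.*

*(a) The forms $f_c$ and the rational weights $w_c$ come from fixed finite sets, and each variable occurs in boundedly many terms.*

*(b) If the formula is far, then $\lambda_1(F)\le\theta-\gamma$.*

*(c) There are a number $B\geq0$ and a map $\xi\mapsto X(\xi)$ from assignments to $\{N=1\}$, each coordinate of which depends on at most three Boolean variables, such that*
$$\theta+\gamma-B\operatorname{viol}(\xi)\preceq F(X(\xi)).$$

*Proof* All constants below depend only on $\Gamma$. We build a cost in four steps, and at each step we specify the *intended values* of its variables for a given assignment $\xi$.

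*Step 1: clauses.* Take a switch $(Z_0,Z_1)$ from Proposition 4.1. The relation "$u,v$ have different states" is the zero set of $\chi$. The relation $\mathrm{NAE}(u,v,w)$, meaning that the three states are not all equal, is the zero set of the nonnegative function
$$\chi(x_0,u,v)+\chi(x_0,v,w)+\chi(x_0,u,w)-x_0^m .$$

Introduce a reference variable $r$, and call $u$ *true* if its state differs from that of $r$. At least one of $u_1,u_2,u_3$ is true exactly when there are $w,w'$ with different states such that $\mathrm{NAE}(u_1,u_2,w)$ and $\mathrm{NAE}(w',u_3,r)$ hold. Negation is the relation of having different states. So, for each of the eight types of clause, the cone $R$ consisting of the multiples of the satisfying points $(1,r,u_1,u_2,u_3)$ is definable.

Extend the state to a function $\mathbb R\to\{0,1\}$ that equals $j$ near $Z_j$. Let $R'$ be the closure of the set of real multiples of those points $(1,r,u_1,u_2,u_3)$ that falsify the clause under this extension. Then $R\cap R'=\{0\}$. Apply Lemma 4.1 to
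$$\varphi=\iota_R-x_0^m,\qquad \ell=(20\cdot\mathbf 1_{R'}-2)x_0^m .$$
We obtain a rational gadget $G\ge\ell+\eta N$ whose value at each satisfying point is at most $-1$. One $\eta$ serves for all eight types.

Take one gadget $G_C$ for each clause $C$, and let $p_C$ be its list of variables. The variables $x_0,r,u_1,\dots,u_\nu$ are shared, and the others are private. If the formula is far, then $\sum_C\ell_C\ge(20M/10-2M)x_0^m=0$ at every point. Hence
$$\sum_C\tilde G_C(p_C)\ge0,\qquad\text{where }\tilde G_C:=G_C-\eta N . \tag{5}$$

Fix $\zeta_j\in Z_j$. The intended values are $x_0=1$, $r=\zeta_0$ and $u_i=\zeta_{\xi_i}$, with fixed minimizers for the private variables. At these values, $\sum_CG_C\preceq-M+B_0\operatorname{viol}$ for a constant $B_0$.

*Step 2: bounding the number of occurrences.* Put $\tau(u)=u^m$ if $\Gamma$ is even, and $\tau(u)=\operatorname{sgn}(u)u^m$ otherwise. Each $\tilde G_C(p)$ depends only on the vector $\tau(p)$. By compactness and homogeneity, there is a constant $K$ such that, for all $p,p'$,
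$$\tilde G_C(p')\ge\tilde G_C(p)-\tfrac\eta4N(p')-K\|\tau(p)-\tau(p')\|_1 . \tag{6}$$
Indeed, on $N(p)+N(p')=1$ the inequality holds with $K=0$ near the set $\tau(p)=\tau(p')$, and away from this set the last norm is bounded below.

The cone $v\in Eu$ is definable by Lemma 4.3(b). So Lemma 4.1 gives a rational gadget $S$ and $\eta'>0$ with $S_*(u,u)\le0$ and
$$S(u,v,z)\ge K|\tau(u)-\tau(v)|-\frac\eta{4\Delta}(u^m+v^m)+\eta'N(z). \tag{7}$$

Give each clause its own copies $p_C'$ of the shared variables. Join the copies of each shared variable by an expander from (F3), and place a copy of $S$, with private $z$, on every edge. Let $H_1$ be the sum of all clause and edge gadgets.

Given values of the copies, assign to each shared variable the value of a copy at which $\tau$ is a median, and leave the private variables unchanged. This defines consistent lists $p_C$. For a far formula, (2) and (5)–(7) give
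$$H_1\ge\frac\eta2\sum_CN(p'_C)+\eta'\sum_{\text{edges}}N(z).$$
All copies receive the intended value of the original variable, and each $z$ receives a minimizer. The edge gadgets are then nonpositive.

Every variable now occurs in boundedly many gadgets from a finite list. After multiplying $H_1$ by a small rational constant $\kappa>0$, we may therefore write
$$H_1=-F_1+\sum_id_ix_i^m,\qquad F_1\in\langle\Gamma\rangle,$$
with the $d_i$ in a fixed finite subset of $(-1,1)$. For far formulas, $H_1\ge\gamma_1N$ with a constant $\gamma_1>0$. At the intended values, $H_1\preceq-\kappa M+\kappa B_0\operatorname{viol}$.

*Step 3: removing the diagonal.* For each $i$, including those with $d_i=0$, replace $d_ix_i^m$ by a gadget $J_i(x_i,z_i)$ from Lemma 5.1 with
$$d_i-\gamma_1/2<(J_i)_*(1)\le d_i .$$
Only finitely many different gadgets are needed. The result has the shape $H_2=\theta N-F_2$ with $F_2\in\langle\Gamma\rangle$.

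Each form $J_i-(d_i-\gamma_1/2)x_i^m$ is positive definite. So $H_2\ge\gamma_2N$ for far formulas, with a constant $\gamma_2>0$. As intended value of $z_i$, take $x_i$ times a fixed minimizer of $J_i(1,\cdot)$. Then $J_i\le d_ix_i^m$, so the bound at the intended values persists.

*Step 4: making the norm constant.* The form $H_2$ has $n_2\le B_1M$ variables, and their intended values satisfy $X_j^m\le B_2$, for constants $B_1,B_2$. By Lemma 5.1, there is a gadget $J^0$ of the same shape with
$$0<J^0_*(1)\le\frac{\kappa}{2B_1B_2}.$$
It is positive definite, and $J^0(q)\le\kappa/(2B_1B_2)$ for some $q$ with $N(q)=1$.

For each $j\le n_2$, add a copy of $J^0$ on new variables, with intended value $(B_2-X_j^m)^{1/m}q$. The final form is $H=\theta N-F$, where $F$ satisfies (a). For far formulas, $H\ge\gamma_3N$ with a constant $\gamma_3>0$. At the intended values,
$$N=B_2n_2\le B_1B_2M,\qquad H\preceq-\kappa M/2+\kappa B_0\operatorname{viol}.$$
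Every intended value depends on at most three Boolean variables. Dividing the intended vector by $(B_2n_2)^{1/m}$ gives (b) and (c), with $\gamma=\min\{\gamma_3,\kappa/(2B_1B_2)\}$. □

We can now prove the main results.

**Theorem 5.1** (Complexity Dichotomy) *Let $m$ be even, and let $\Gamma$ be a nonempty set of forms of degree $m$ with rational coefficients.*

*(i) If $\Gamma$ is contained in $\mathcal D$, $\mathcal C$, $\mathcal P$ or $\mathcal Q$, then $\lambda_1(F)$ can be computed within $\varepsilon$, for rational $F\in\langle\Gamma\rangle$, in time polynomial in the input size and $\log(1/\varepsilon)$.*

*(ii) Otherwise, there are $\theta\in\{1,-1\}$ and $\gamma>0$ such that it is NP-hard to distinguish $\lambda_1(F)\ge\theta+\gamma$ from $\lambda_1(F)\le\theta-\gamma$ for $F\in\langle\Gamma\rangle$. This holds even if $F$ is given as a sum (1) with forms and weights from fixed finite sets, and each variable occurs in boundedly many terms.*

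*Proof* Part (i) is Proposition 3.1. For (ii), apply Proposition 5.1 and (F1). A satisfying assignment $\xi$ gives $\lambda_1(F)\ge F(X(\xi))\ge\theta+\gamma$, and a far formula gives $\lambda_1(F)\le\theta-\gamma$. □

**Theorem 5.2** (Sum of Squares Dichotomy) *Let $m$ be even, and let $\Gamma$ be a nonempty set of real forms of degree $m$.*

*(i) If $\Gamma$ is tame and its members have at most $k$ variables, where $k\ge m/2$, then $\rho_k(F)=\lambda_1(F)$ for all $F\in\langle\Gamma\rangle$.*

*(ii) If $\Gamma$ is wild, there are $\gamma,\delta>0$ and, for infinitely many $n$, forms $F\in\langle\Gamma\rangle$ in $n$ variables with uniformly bounded coefficients such that*
$$\rho_{\lfloor\delta n\rfloor}(F)\ge\lambda_1(F)+2\gamma .$$

*Proof* Part (i) follows from Proposition 3.2. For (ii), apply Proposition 5.1 to the formulas in (F2). Then $n=\Theta(\nu)$ and $\lambda_1(F)\le\theta-\gamma$.

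A nonnegative function of $j$ Boolean variables is the square of a function of degree at most $j$. Hence, if $\sigma\in\mathcal K_k$, then $\sigma(X(\xi))$ is a sum of squares of functions of degree at most $3k$. Take $\nu$ large and $k=\lfloor\delta_0\nu/3\rfloor$, and suppose that $r-F=\sigma$ on $\{N=1\}$. Substituting $X(\xi)$ and applying $\tilde{\mathbb E}$ gives
$$r\ge\tilde{\mathbb E}F(X)\ge\theta+\gamma-B\,\tilde{\mathbb E}\operatorname{viol}=\theta+\gamma .$$
Since $k=\Theta(n)$ and $\rho_k$ is nonincreasing in $k$, the result follows. □

The first corollary determines how far the main theorem of [4] extends among classes that contain all diagonal tensors.

**Corollary 5.1** (Exactness of the SOS Program) *Suppose that $\pm x_1^m\in\Gamma$. The value of $(P_0)$ equals $\lambda_1(F)$ for all $F\in\langle\Gamma\rangle$ if and only if both of the following hold:*

*(a) $\Gamma$ is contained in $\mathcal D$, $\mathcal P$ or $\mathcal Q$;*

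*(b) for every $f\in\Gamma$ and every diagonal form $D\ge f$ in the same variables, $D-f$ is SOS.*

*Proof* Sufficiency follows from Proposition 3.2. Conversely, assume exactness. Theorem 5.2(ii) gives (a), since $x_1^m\notin\mathcal C$. If $D\ge f$, then $f-D\in\langle\Gamma\rangle$ and $\lambda_1(f-D)\le0$. So $\varepsilon N+D-f$ is SOS for every $\varepsilon>0$. The cone of SOS forms is closed, which gives (b). □

**Corollary 5.2** (Beyond Essentially Nonnegative Tensors) *Let $m\ge4$ be even, and let $f\notin\mathcal P$ be rational. The maximum H-eigenvalue problem is NP-hard on the class generated by $f$ and the essentially nonnegative forms.*

*Proof* The class contains $x_1^{m-1}x_2$, which lies in none of $\mathcal D,\mathcal C,\mathcal Q$. Apply Theorem 5.1(ii). □

Thus, unless $\mathrm P=\mathrm{NP}$, for $m\geq4$ the class $\mathcal P$ is the largest tractable class of this kind that contains the essentially nonnegative tensors. The next consequence also covers odd orders.

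**Corollary 5.3** (Copositivity) *Let $d\ge2$ be any integer, and let $\Gamma$ be a nonempty set of rational homogeneous polynomials of degree $d$. Consider the problem of maximizing $F\in\langle\Gamma\rangle$ on $\{x\ge0:\sum_ix_i^d=1\}$. Its value can be computed to any accuracy in polynomial time if one of the following holds for all $f\in\Gamma$:*

*(a) $f(x)\le\sum_if(e_i)x_i^d$ on the nonnegative orthant;*

*(b) $f\le0$ on the nonnegative orthant and $f(1,\dots,1)=0$;*

*(c) $f(y^{[1/d]})$ is concave on the nonnegative orthant.*

*Otherwise the value is NP-hard to approximate within some constant. In that case, if also $\pm x_1^d\in\Gamma$, it is coNP-hard to decide whether $-F$ is copositive.*

*Proof* Apply Theorem 5.1 with $m=2d$ to the forms $f(x^{[2]})$. Such a form lies in $\mathcal Q$ only if it is diagonal, and then it lies in $\mathcal D$. For the last assertion, subtract $\theta\sum_ix_i^d$ from the hard instances. □

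We end the section with three examples.

**Example 5.1** Let $m=4$ and $\Gamma=\{f,\pm x_1^4\}$, where $f=ax_1^3x_2+bx_1^2x_2^2+cx_1x_2^3$ is rational. The concavity condition says that $3a+4bs+3cs^2\ge0$ for all $s>0$. So $\Gamma$ is tame exactly when
$$a,c\ge0\ \text{ and }\ b\ge-\tfrac32\sqrt{ac},\qquad\text{or}\qquad a=c=0 .$$
The form $-(x_1-x_2)^4$ lies on the boundary of $\mathcal P$. For every rational $\varepsilon>0$, the single form $-(x_1-x_2)^4-\varepsilon x_1^2x_2^2$ lies in none of the four classes, and so it generates an NP-hard class.

**Example 5.2** Let $m\ge4$. Each of the forms
$$-x_1\cdots x_m,\qquad \sum_ix_i^m-mx_1\cdots x_m,\qquad -\sum_ix_i^m-mx_1\cdots x_m$$
lies in none of the four classes. They correspond to the least adjacency, the largest Laplacian and the least signless Laplacian H-eigenvalue of a weighted $m$-uniform hypergraph. All three are therefore NP-hard to approximate within some constant, even for bounded degrees and weights. By contrast, the largest Laplacian eigenvalue is computable for the hyperstars and hypertrees treated in [9].

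**Example 5.3** The Choi–Lam form $g=x_1^4x_2^2+x_2^4x_3^2+x_3^4x_1^2-3x_1^2x_2^2x_3^2$ is nonnegative but not SOS [23]. Since $\operatorname{diag}g=0$, we have $-g\in\mathcal D$. So condition (b) of Corollary 5.1 does not follow from condition (a).

## 6 Conclusion and Remarks

We have classified the maximum H-eigenvalue problem on all classes of symmetric tensors of a fixed even order that are generated by rational forms under nonnegative combinations and relabelling. Four classes are tractable. Every class not contained in one of them is NP-hard to approximate and requires SOS relaxations of linear order.

The closure assumptions matter. Classes defined by an ordering of the indices, such as Hankel tensors, or by the pattern in which terms overlap, such as W-tensors, are not covered. It would be interesting to classify restrictions of the latter kind. We have also not determined whether $(P_0)$ is exact on all of $\mathcal P$. By Corollary 5.1, this is the question whether $-f$ is SOS for every nonpositive $f\in\mathcal P$. Finally, our constant $\gamma$ comes from compactness arguments, and the best approximation guarantees for particular wild classes remain to be found.

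## References

1. Qi, L.: Eigenvalues of a real symmetric tensor. J. Symb. Comput. **40**, 1302–1324 (2005)
2. Lim, L.H.: Singular values and eigenvalues of tensors: a variational approach. In: Proc. IEEE CAMSAP, pp. 129–132 (2005)
3. Hillar, C.J., Lim, L.H.: Most tensor problems are NP-hard. J. ACM **60**(6), Article 45 (2013)
4. Hu, S., Li, G., Qi, L., Song, Y.: Finding the maximum eigenvalue of essentially nonnegative symmetric tensors via sum of squares programming. J. Optim. Theory Appl. (2013). doi:10.1007/s10957-013-0293-9
5. Fidalgo, C., Kovacec, A.: Positive semidefinite diagonal minus tail forms are sums of squares. Math. Z. **269**, 629–645 (2011)
6. Hu, S., Li, G., Qi, L.: A tensor analogy of Yuan's theorem of the alternative and polynomial optimization with sign structure. arXiv:1407.2348
7. Brasco, L., Franzina, G.: Convexity properties of Dirichlet integrals and Picone-type inequalities. arXiv:1403.0280
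8. Friedland, S., Gaubert, S.: Complexity of geometric programming in the Turing model and application to nonnegative tensors. arXiv:2301.10637
9. Chen, H., Chen, Y., Li, G., Qi, L.: Finding the maximum eigenvalue of a class of tensors with applications in copositivity test and hypergraphs. arXiv:1511.02328
10. Schaefer, T.J.: The complexity of satisfiability problems. In: Proc. STOC, pp. 216–226 (1978)
11. Thapper, J., Živný, S.: The complexity of finite-valued CSPs. arXiv:1210.2987
12. Bodirsky, M., Mamino, M., Viola, C.: Submodular functions and valued constraint satisfaction problems over infinite domains. arXiv:1804.01710
13. Cubitt, T., Montanaro, A.: Complexity classification of local Hamiltonian problems. arXiv:1311.3161
14. Kallaugher, J., Parekh, O., Thompson, K., Wang, Y., Yirka, J.: Complexity classification of product state problems for local Hamiltonians. In: Proc. ITCS, Article 63 (2025)
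15. Cohen, D.A., Cooper, M.C., Jeavons, P.G., Krokhin, A.A.: The complexity of soft constraint satisfaction. Artif. Intell. **170**, 983–1016 (2006)
16. Papadimitriou, C.H., Yannakakis, M.: Optimization, approximation, and complexity classes. J. Comput. Syst. Sci. **43**, 425–440 (1991)
17. Lasserre, J.B.: Global optimization with polynomials and the problem of moments. SIAM J. Optim. **11**, 796–817 (2001)
18. Håstad, J.: Some optimal inapproximability results. J. ACM **48**, 798–859 (2001)
19. Grigoriev, D.: Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. Theor. Comput. Sci. **259**, 613–622 (2001)
20. Schoenebeck, G.: Linear level Lasserre lower bounds for certain k-CSPs. In: Proc. FOCS, pp. 593–602 (2008)
21. Grötschel, M., Lovász, L., Schrijver, A.: Geometric Algorithms and Combinatorial Optimization. Springer, Berlin (1988)
22. Rockafellar, R.T.: Convex Analysis. Princeton University Press, Princeton (1970)
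23. Choi, M.D., Lam, T.Y.: Extremal positive semidefinite forms. Math. Ann. **231**, 1–18 (1977)
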